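# ON THE TRAINABILITY OF ATTENTION RANK: A SHARP THRESHOLD IN TEMPERATURE AND HEAD DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The softmax temperature $T$ and the head dimension $d$ control the rank of attention at initialization. We study how they control the rank that training can reach. We consider one head, with queries and keys in the unit ball and no bias, trained by cross-entropy on a selection matrix of rank $r$. We find a sharp threshold at

$$d_*=\frac{2\log r}{\log(1/T)}.$$

(i) Below $(1-o(1))d_*$, no choice of parameters represents the target. (ii) Above $(1+o(1))d_*$, every local minimum represents it, and gradient flow recovers it from almost every initialization. To leading order, trainability therefore costs no more head dimension than expressivity. The threshold holds when $1/T$ exceeds every power of the logarithm of the sequence length and $d_*$ is large compared with the logarithm of the class imbalance. A non-asymptotic version covers large constant head dimensions, and shows that logarithmic head dimension suffices at inverse-logarithmic temperature. The proof views a stationary point as a flow between tokens and combines an entropy production inequality with optimal transport.

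## 1 INTRODUCTION

An attention head (Vaswani et al., 2017) builds an $n\times n$ stochastic matrix from queries and keys whose dimension is usually much smaller than $n$. The rank of this matrix is a common measure of how many different things the head can attend to.

Anonymous (n.d.) studied how the rank depends on the temperature and the head dimension. For orthonormal inputs and Gaussian weights, that paper bounds the expected rank of hardmax attention by about $0.63n$. It argues informally that the rank saturates at head dimension of order $\log n$. Its experiments use targets given by a matrix of prescribed rank with a single 1 in each row. In those experiments the rank changes little during training, and heads that start below the target rank perform worse.

That theory concerns initialization, which leaves three questions about the trained head:

1. Which temperatures and head dimensions allow a target of rank $r$ to be learned?
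2. Is there a wide range in which the target can be represented but training gets trapped?
3. Does the initial rank limit the final rank?

The difficulty is that the loss is nonconvex and the relevant head dimensions are below $\log n$. Our contributions are as follows.

1. **A sharp threshold.** At $d_*=2\log r/\log(1/T)$, the head passes from being unable to represent the target to fitting it at every second-order stationary point (Theorem 1).
2. **A non-asymptotic temperature law.** For balanced losses and $d$ above an absolute constant, $T\le r^{-2/(d-O(\sqrt d))}/\mathrm{polylog}(n)$ excludes all non-fitting local minima (Theorem 2 and Corollary 2). Representing the target already requires $T=O(r^{-2/(d-1)})$ (Proposition 1).
3. **Independence of the initial rank.** Above the threshold, gradient flow reaches the target rank from almost every initialization (Corollary 1).

Section 2 reviews earlier work. Section 3 sets up the problem and states the threshold. Section 4 gives the quantitative results and outlines the argument. Complete proofs are in the appendix.

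**Notations.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. Logarithms are natural, $x_\pm=\max(\pm x,0)$, and $\log_+x=(\log x)_+$. The letters $c,C,C_0$ denote positive absolute constants, and $X\lesssim Y$ means $X\le CY$. The operator hardmax replaces each row by the indicator of its largest entry. Throughout, $n\ge2$ and $\beta=1/T\ge1$.

## 2 RELATED WORK

Bhojanapalli et al. (2020) identified the head dimension as a bottleneck for expressivity, and Dong et al. (2021) proved rank collapse with depth. Hayase et al. (2026) computed the singular value law of random attention at constant temperature. On the training side, Goel et al. (2026) prove global convergence of a preconditioned method in a linear regression setting. Petit et al. (2026) obtain conditional global convergence for infinitely many heads, with the query and key matrices merged into one.

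The closest landscape results concern the unconstrained features model of neural collapse, in which features and classifiers play the roles of queries and keys. With weight decay and balanced classes, Zhu et al. (2021) exclude spurious local minima when the dimension exceeds the number of classes. The case of equality is treated in arXiv:2407.10702. For many classes in low dimension, Jiang et al. (2024) study global optimizers under spherical constraints as $T\to0$, and their lower bound on the optimal margin has the exponent $2/(d-1)$. Our result concerns all second-order stationary points, at essentially the least dimension in which a solution exists.

The proof borrows several ideas. Perturbing a few particles to bound the dimension of a local minimizer is in the spirit of Balagué et al. (2013). Convex test functions with prescribed subdifferentials come from Alexandrov's maximum principle; see Kuo & Trudinger (1990) for a discrete version and Serre (2018) for a transport version. We also use the nonnegativity of entropy production (Schnakenberg, 1976) and a localized form of the maximum-likelihood sums of Shtarkov (1987). The impossibility half of the threshold is a standard packing argument following Dudley (1974). The new part is the matching guarantee for local minima.

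## 3 LEARNING HIGH-RANK TARGETS

### 3.1 Formulations

A *configuration* consists of queries $q_1,\dots,q_n\in\mathbb B$ and keys $k_1,\dots,k_n\in\mathbb B$. For linearly independent input tokens, the weight matrices can produce any configuration. The norm bound makes the temperature meaningful, since otherwise $T$ could be absorbed into the weights. The attention matrix is

$$A_{ij}=\frac{\exp(\beta\, q_i\cdot k_j)}{\sum_{l}\exp(\beta\, q_i\cdot k_l)}.$$

A *target* is a map $f:[n]\to[n]$, or equivalently the matrix $P_{ij}=\mathbf 1\{f(i)=j\}$. Its rank is $r=|U|$, where $U=f([n])$. The loss is

$$\mathcal L=-\sum_{i=1}^n\lambda_i\log A_{i,f(i)}.$$

When the values are distinct one-hot symbols, this is the cross-entropy between the output of the head and the output prescribed by $P$. We allow the *plain* loss, $\lambda_i=1$, and the *class-balanced* loss, $\lambda_i=1/|f^{-1}(f(i))|$. Put

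$$w_j=\sum_{i:f(i)=j}\lambda_i,\qquad \ell=\log\frac{2\max_{j\in U}w_j}{\min_{j\in U}w_j}.$$

Thus $\ell=\log2$ for every target under the class-balanced loss, and for every permutation under the plain loss. In all cases $w_j\ge1$ on $U$, $\sum_jw_j\le n$, and $\ell\le\log(2n)$.

A configuration *fits* $P$ if $A_{i,f(i)}\ge1-n^{-3}$ for all $i$. In that case $\mathrm{hardmax}(A)=P$. Also $\|A-P\|_F\le1/4$, so exactly $r$ singular values of $A$ exceed $1/2$.

**Definition 1.** A configuration is *stable* if there are multipliers $\alpha_i,b_j\ge0$, with $\alpha_i=0$ when $|q_i|<1$ and $b_j=0$ when $|k_j|<1$, such that

$$k_{f(i)}-\sum_jA_{ij}k_j=\alpha_iq_i,\qquad \sum_i\lambda_i(P_{ij}-A_{ij})q_i=b_jk_j,\tag{1}$$

and, for all $x_i\perp q_i$ and $y_j\perp k_j$,

$$2\sum_{i,j}\lambda_i(P_{ij}-A_{ij})\,x_i\cdot y_j\le\sum_i\lambda_i\Big[\beta\operatorname{Var}_{j\sim A_{i\cdot}}(x_i\cdot k_j+q_i\cdot y_j)+\alpha_i|x_i|^2\Big]+\sum_jb_j|y_j|^2.\tag{2}$$

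These are the usual first- and second-order necessary conditions for $\mathcal L/\beta$. The active constraints have linearly independent gradients, so every local minimum is stable.

### 3.2 The Threshold

**Theorem 1.** *Consider a sequence of targets and temperatures with $n\to\infty$, and let $d_*=2\log r/\log(1/T)$. Suppose that*

$$\frac{\log(1/T)}{\log\log n}\to\infty,\qquad\frac{d_*}{\ell}\to\infty.$$

*Fix $\eta\in(0,1)$. For all sufficiently large $n$:*

*(i) if $d\le(1-\eta)d_*$, no configuration has $A_{i,f(i)}\ge3/4$ for all $i$;*

*(ii) if $d\ge(1+\eta)d_*$, every stable configuration fits $P$.*

To train without constraints, we use query–key normalization (Henry et al., 2020) with one spare coordinate. Let $X\in\mathbb R^{n\times d_{\rm in}}$ satisfy $XX^\top=I_n$, and let $W_q,W_k\in\mathbb R^{d_{\rm in}\times(d+1)}$. Normalize each row of $XW_q$ and $XW_k$ to unit length, and take its first $d$ coordinates as the query or key.

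**Corollary 1.** *For Lebesgue-almost every initial $(W_q,W_k)$, the gradient flow of $\mathcal L$ converges to a stable configuration. Under Theorem 1(ii), or under Corollary 2 below, the limit fits $P$.*

### 3.3 Discussions

1. **Temperature and head dimension.** In the regime of Theorem 1, they act through the product $\frac d2\log(1/T)$, which must exceed $\log r$. Squaring the temperature is worth as much as doubling the head dimension. For a permutation at $T=e^{-\sqrt{\log n}}$, the threshold is $2\sqrt{\log n}$.

2. **Initial and final rank.** Under Gaussian initialization the queries are i.i.d. given the keys. The birthday argument of Anonymous (n.d.) therefore bounds the expected initial hardmax rank by about $0.63n$. For a permutation target above the threshold, the final hardmax rank is almost surely $n$. This is a statement about the limit of training, and it is compatible with long plateaus in finite runs.

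## 4 FINE-GRAINED THEORETICAL ANALYSIS

Theorem 1 follows from two non-asymptotic estimates.

**Proposition 1.** *If some configuration has $A_{i,f(i)}\ge3/4$ for all $i$, then $r\le2d\,(1+\sqrt{2/T})^{d-1}$. In particular, $T\le100\,r^{-2/(d-1)}$ when $d\ge2$.*

**Theorem 2.** *There are absolute constants $C_0,c>0$ with the following property. Let $d\ge8$, $T\le1$ and $m=\lceil C_0\sqrt{d\ell}\,\rceil$. Consider any stable configuration.*

*(a) If $m\le d/2$, then with $T_*=d^{-4}r^{-2/(d-m)}$,*

$$\max_i\,(1-A_{i,f(i)})\le\frac{9n}{T}\exp\!\big(-c\,(T_*/T)^{1/5}\big).$$

*(b) In all cases,*

$$\max_i\,(1-A_{i,f(i)})\le\frac{9n}{T}\exp\!\big(-c\min\{d,1/T\}\big).$$

**Corollary 2.** *For a sufficiently large absolute constant $C$, every stable configuration fits $P$ in each of the following cases:*

*(a) $m\le d/2$ and $T\le T_*/(C\log^5(nd))$;*

*(b) $d\ge C\log n$ and $T\le1/(C\log n)$.*

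*Proof sketch.* Theorem 2(a) has four steps.

1. Weight each attention row by the length of its query. By (1), this gives an almost conserved flow between tokens. Along it, the keys are nearly a martingale and the query directions are nearly a reverse martingale (Lemma 1).
2. There are at most $r$ distinct query directions. If the error is too large, a transport argument gives each token $m$ directions in which its incoming short links hardly move (Lemma 5).
3. Stability requires movement in those directions (Lemma 2), so long links must supply it.
4. Entropy production bounds the contribution of long links in terms of the queries that lie strictly inside the ball (Lemmas 3 and 4). When $m^2\gg d\ell$, this contribution is too small to stabilize even those queries. Both are then negligible, which contradicts Step 3.

**Remark 1.** We do not claim that all local minima have the same loss. The conclusion is that all of them realize the target.

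**Remark 2.** The condition $m\le d/2$ requires $d$ to exceed an absolute constant, which we have not optimized. For fixed $d$ and bounded $\ell$, a gap remains between the exponents $2/(d-1)$ and $2/(d-O(\sqrt d))$.

**The model reduction effect.** Since $A_{ij}\le e^{2/T}/n$, fitting requires $T=O(1/\log n)$ in every dimension. By Corollary 2(b), head dimension $C\log n$ attains this order for every target and either loss. Further dimensions can improve the admissible temperature only by a constant factor. This is a counterpart for trained heads of the saturation proposed by Anonymous (n.d.). Theorem 1 shows that lower temperatures allow much smaller heads.

## 5 CONCLUSION

For selection targets in the regime of Theorem 1, the head dimension needed to remove all non-fitting local minima is asymptotically the dimension needed to represent the target. Our analysis covers one head with independently adjustable, bounded queries and keys, and it gives no bound on the training time. Convergence rates, linearly dependent tokens, and the exact exponent in each fixed dimension remain open.

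## REFERENCES

Anonymous. On the efficiency of Transformers: The effect of attention rank. Manuscript under double-blind review, n.d.

F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 1998.

D. Balagué, J. A. Carrillo, T. Laurent, and G. Raoul. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.*, 209, 2013.

S. Bhojanapalli, C. Yun, A. S. Rawat, S. Reddi, and S. Kumar. Low-rank bottleneck in multi-head attention models. *ICML*, 2020.

Y. Dong, J.-B. Cordonnier, and A. Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. *ICML*, 2021.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

*Geometric analysis of unconstrained feature models with $d=K$.* arXiv:2407.10702, 2024.

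G. Goel, M. Soltanolkotabi, and P. Bartlett. Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514, 2026.

T. Hayase, B. Collins, and R. Karakida. Gaussian equivalence for self-attention: Asymptotic spectral analysis of attention matrix. *AISTATS*, 2026.

A. Henry, P. R. Dachapally, S. Pawar, and Y. Chen. Query-key normalization for Transformers. *Findings of EMNLP*, 2020.

J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You, and Z. Zhu. Generalized neural collapse for a large number of classes. *ICML*, 2024.

F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

H.-J. Kuo and N. S. Trudinger. Linear elliptic difference inequalities with random coefficients. *Math. Comp.*, 55, 1990.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176, 2019.

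S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria, Bologna*, 1984.

R. Petit, C. Poon, and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

J. Schnakenberg. Network theory of microscopic and macroscopic behavior of master equation systems. *Rev. Mod. Phys.*, 48, 1976.

D. Serre. Divergence-free positive symmetric tensors and fluid dynamics. *Ann. Inst. H. Poincaré C*, 35, 2018.

Yu. M. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 23, 1987.

A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, and Q. Qu. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.

## A APPENDIX

In Lemmas 1–5, we fix a stable configuration with $d\ge8$.

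### A.1 The flow of a stable configuration

We first merge queries that share a target. For $i\in U$, the function

$$\phi_i(q)=\beta q\cdot k_i-\log\sum_je^{\beta q\cdot k_j}$$

is concave. By (1), every $q_l$ with $f(l)=i$ maximizes it on $\mathbb B$. Its second derivative in a direction $x$ is $-\beta^2\operatorname{Var}(x\cdot k_j)$. Hence any two maximizers differ by a vector orthogonal to $V_0=\mathrm{span}\{k_j-k_{j'}\}$.

These queries therefore have a common attention row, which we call $(p_{ij})_{j\in[n]}$. They also have a common multiplier $\bar\alpha_i=|k_i-\sum_jp_{ij}k_j|\le2$. If $\bar\alpha_i>0$, they all equal the same unit vector.

Write their $\lambda$-weighted average as $\bar q_i=t_iu_i$, with $t_i\in[0,1]$ and $|u_i|=1$. This is again a maximizer, with the same row. For $i\in U$ and $j\in[n]$, set

$$\mu_i=w_it_i,\qquad F_{ij}=\mu_ip_{ij},\qquad a_i=w_i\bar\alpha_i,\qquad\varepsilon_i=1-p_{ii}.$$

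For $i\notin U$, set $\mu_i=a_i=F_{ij}=0$ and choose any unit vector $u_i$.

A *link* is a pair $(i,j)\in U\times[n]$, and its mass is $F_{ij}$. The outflow at $j$ is $\mu_j$, and the inflow is $\nu_j=\sum_iF_{ij}$. Equation (1) becomes

$$\sum_jF_{ij}(k_i-k_j)=a_iu_i,\qquad\sum_iF_{ij}u_i=\mu_ju_j-b_jk_j.\tag{3}$$

Define the logit gap and the scaled squared length of a link by

$$g_{ij}=\log\frac{p_{ii}}{p_{ij}}=\beta t_iu_i\cdot(k_i-k_j),\qquad\rho_{ij}=\frac\beta2\big(|u_i-u_j|^2+|k_i-k_j|^2\big).$$

Finally, let $\gamma=\sum_ia_i\le2n$ and $\kappa=\beta\gamma$.

**Lemma 1.**

*(a) For $i,j\in U$, we have $p_{ii}\ge1/n$ and $p_{ii}\ge p_{ji}$. If $t_i<1$, then $\sum_jp_{ij}g_{ij}=0$ and $\varepsilon_i\ge1/2$.*

*(b) There is a subspace $V$ of codimension at most 2 such that $q_l-\bar q_{f(l)}\perp V$ for all $l$.*

*(c) We have $\sum_jb_j=\gamma$, $\sum_j|\nu_j-\mu_j|\le2\gamma$, and*

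$$\sum F_{ij}g_{ij}=\kappa,\qquad\sum F_{ij}|u_i-u_j|^2\le2\gamma,\qquad\sum F_{ij}|k_i-k_j|^2\le2\gamma.\tag{4}$$

*Proof.* (a) Compare $\phi_i(\bar q_i)$ with $\phi_i(0)$ and $\phi_i(\bar q_j)$. If $t_i<1$, then $\bar\alpha_i=0$, so the mean gap is zero. Some $j\ne i$ then has $p_{ij}\ge p_{ii}$, which gives $p_{ii}\le1/2$.

(b) If $V_0$ has codimension at most 2, take $V=V_0$. Otherwise we show that all $\alpha_l$ are positive, so that $V=\mathbb R^d$ works. Suppose $\alpha_l=0$, and let $j=f(l)$. Choose a unit vector $\xi$ orthogonal to $V_0$, $q_l$ and $k_j$. In (2), take $x_l=s\xi$, $y_j=\xi$, and all other vectors zero. The right side does not depend on $s$. The left side is $2s\lambda_l(1-A_{lj})$, a contradiction for large $s$.

(c) Take inner products of the two equations in (3) with $u_i$ and $k_j$ respectively, and sum. This gives $\gamma=\sum_jb_j|k_j|^2=\sum_jb_j$.

The second equation also gives $\nu_j\ge\mu_j-b_j$. Since $\sum_j\nu_j=\sum_j\mu_j$, we obtain $\sum_j|\nu_j-\mu_j|\le2\gamma$.

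Again by (3), $\sum F_{ij}g_{ij}=\beta\sum_it_ia_i=\kappa$, and

$$\sum F_{ij}|u_i-u_j|^2=2\sum_jb_j\,u_j\cdot k_j,$$

$$\sum F_{ij}|k_i-k_j|^2=2\sum_ia_i\,u_i\cdot k_i+\sum_j(\nu_j-\mu_j)(|k_j|^2-1).$$

Each term of the last sum is nonpositive, because $|k_j|<1$ implies $b_j=0$ and hence $\nu_j\ge\mu_j$. This proves (4). □

The next lemma contains everything else we need from the second-order condition.

**Lemma 2.**

*(a) For $j\in U$, we have $\varepsilon_j^2\le18\beta^2\gamma$. In particular, $\gamma>0$.*

*(b) Let $8\le m\le d$, and let $\Pi_j$, $j\in U$, be orthogonal projections of rank $m$. For $J\subseteq U$, put*

$$K_J=\beta\sum_{j\in J}\sum_iF_{ji}|k_i-k_j|^2,\qquad M=\beta\sum_{j\in U}\sum_iF_{ij}|\Pi_j(u_i-u_j)|^2.$$

*Then*

$$\Big(\sum_{j\in J}w_j\sqrt{t_j}\,\varepsilon_j\Big)^2\le\Big(\gamma+\frac{2K_J}m\Big)\Big(\gamma+\frac{2M}m\Big).\tag{5}$$

*Proof.* Fix $j\in U$ and a unit vector $\xi\in V\cap u_j^\perp\cap k_j^\perp$. In (2), take $x_l=s\xi$ for all $l\in f^{-1}(j)$, take $y_j=s'\xi$, and set all other vectors to zero. This is admissible because $q_l\cdot\xi=\bar q_{f(l)}\cdot\xi$ for every $l$. Bounding variances by second moments and using $t_i^2\le t_i$ gives

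$$2ss'w_j\varepsilon_j\le s^2\Big[a_j+\beta w_j\sum_ip_{ji}(\xi\cdot(k_i-k_j))^2\Big]+s'^2\Big[b_j+\beta\sum_iF_{ij}(\xi\cdot(u_i-u_j))^2\Big].\tag{6}$$

The first bracket is at most $w_j(2+4\beta)$. By (4), the second is at most $(1+2\beta)\gamma$. Optimizing over $s,s'$ proves (a).

For (b), the space $\mathrm{range}(\Pi_j)\cap V\cap u_j^\perp\cap k_j^\perp$ has dimension at least $m-4\ge m/2$. Average (6) over an orthonormal basis of this space, with $s=\tau\sqrt{t_j}$ and $s'=1/\tau$. Summing over $J$ gives

$$2\sum_{j\in J}w_j\sqrt{t_j}\,\varepsilon_j\le\tau^2(\gamma+2K_J/m)+\tau^{-2}(\gamma+2M/m).$$

Optimizing over $\tau$ proves (5). □

Define

$$\Lambda=\log(4n^2/\gamma)\ge\log(2n).$$

By Lemma 2(a),

$$\max_{j\in U}\varepsilon_j\le9n\beta e^{-\Lambda/2},\tag{7}$$

so our goal is a lower bound on $\Lambda$.

We repeatedly use $x\log_+(y/x)\le y$ for $x,y>0$. Since $g_{ij}\le\log(1/p_{ij})$ and $\sum_i\mu_i\le n$, this inequality gives

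$$\sum F_{ij}(g_{ij}-\Lambda)_+\le n^2e^{-\Lambda}=\gamma/4.\tag{8}$$

Let $N=\sum_{j\in U:\,t_j=1}w_j\varepsilon_j$. Rows with $t_i<1$ contribute zero to $\sum F_{ij}g_{ij}$, and $g_{ii}=0$. Thus $\kappa\le\Lambda N+\gamma/4$. Since $\gamma\le\kappa$,

$$\kappa\le2\Lambda N.\tag{9}$$

### A.2 Entropy production and long links

We first bound the total probability that tokens near a given token assign to their own targets. The first of the two bounds does not depend on the dimension.

**Lemma 3.** *Let $j\in U$ with $t_j>0$. Then*

$$\sum_{i\in U}p_{ii}\,e^{-\rho_{ij}-|g_{ji}|}\le\frac{11}{t_j},\qquad\sum_{i\in U}p_{ii}\,e^{-(\rho_{ij}+|g_{ji}|)/6}\le\frac{e^{9d}}{t_j}.\tag{10}$$

*Proof.* Put $h_i=\beta u_j\cdot(k_i-k_j)$, so that $|g_{ji}|=t_j|h_i|$. Partition $U$ into slabs according to $\lfloor h_i\rfloor$. Let $\pi$ be a probability vector supported in one slab, with entropy $H(\pi)$ and mean key $\bar k$. By Jensen's inequality,

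$$\frac1{p_{ii}}=\sum_le^{\beta\bar q_i\cdot(k_l-k_i)}\ge\exp\big(H(\pi)+\beta\bar q_i\cdot(\bar k-k_i)\big).$$

Take logarithms and average over $i\sim\pi$. Write $\bar q_i=t_i(u_i-u_j)+t_iu_j$, and note that $\beta|u_j\cdot(k_i-\bar k)|\le1$ on the slab. We obtain

$$\sum_i\pi_i\log\frac{p_{ii}}{\pi_i}\le1+\beta\sum_i\pi_i|u_i-u_j|\,|k_i-\bar k|.\tag{11}$$

Since $\sum_i\pi_i|k_i-\bar k|^2\le\sum_i\pi_i|k_i-k_j|^2$, the right side is at most $1+\sum_i\pi_i\rho_{ij}$. Choosing $\pi_i\propto p_{ii}e^{-\rho_{ij}}$ shows that these weights sum to at most $e$ on each slab. The first sum in (10) is therefore at most

$$2e\sum_{a=0}^\infty e^{-t_ja}\le11/t_j.$$

For the second sum, subdivide each slab according to the cube containing $k_i$ in a grid of side $\beta^{-1/2}$ anchored at $k_j$. If $\pi$ is supported in one piece, then $\beta|k_i-\bar k|^2\le d$ on its support. The right side of (11) is then at most

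$$1+3d+\frac\beta{12}\sum_i\pi_i|u_i-u_j|^2.$$

Hence the weights $p_{ii}e^{-\beta|u_i-u_j|^2/12}$ sum to at most $e^{1+3d}$ on each piece.

The suprema of $e^{-\beta|k-k_j|^2/12}$ over the cubes sum to $(2\sum_{a\ge0}e^{-a^2/12})^d\le9^d$. The suprema of $e^{-t_j|h|/6}$ over the slabs sum to at most $14/t_j$. Finally, $14\cdot9^de^{1+3d}\le e^{9d}$. □

Call an index $j$ *negligible* if $\mu_j<\gamma/(2n)$, and *active* otherwise. Indices outside $U$ are negligible, and those with $t_j=1$ are active. By Lemma 1(c), the links with a negligible endpoint have total mass at most $3\gamma$.

Call a link *long* if $\rho_{ij}>8\Lambda$, and *short* otherwise. Set

$$I=\{j\text{ active}:t_j<1\},\qquad S=\sum_{j\in I}w_j\sqrt{t_j}.$$

**Lemma 4.** *We have*

$$\sum_{\rm long}F_{ij}\rho_{ij}\lesssim\ell S+\gamma\Lambda,\qquad\sum_{j\in I}\sum_iF_{ji}\rho_{ji}\lesssim(d+\ell)S+\gamma\Lambda.\tag{12}$$

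*Proof.* Let $\chi_j=\log(\mu_jp_{jj})$ for active $j$, and $\chi_j=0$ otherwise. Then $|\chi_j|\le\Lambda$. Define

$$\omega_{ij}=\rho_{ij}-2g_{ij}+\chi_i-\chi_j.$$

By (4), $\sum F_{ij}\rho_{ij}\le2\kappa=2\sum F_{ij}g_{ij}$. The terms of order $\kappa$ therefore cancel, leaving

$$\sum F_{ij}\omega_{ij}\le\sum_j(\mu_j-\nu_j)\chi_j\le2\gamma\Lambda.\tag{13}$$

For active $i,j$, substitution gives

$$\omega_{ij}=\rho_{ij}-g_{ij}-g_{ji}+\log\frac{F_{ij}}{F_{ji}}=\rho_{ij}+\log\frac{F_{ij}^2}{\mu_i\mu_jp_{ii}p_{jj}}.\tag{14}$$

For $j\in I$, put $L_j=\ell+\log(11/t_j^2)$. Since $t_j\ge e^{-\Lambda}$, we have $1\le L_j\le5\Lambda$. Since $t\log(1/t)\le\sqrt t$, we also have

$$\sum_{j\in I}L_j(\mu_j+\nu_j)\le2\sum_{j\in I}L_j\mu_j+10\gamma\Lambda\lesssim\ell S+\gamma\Lambda.\tag{15}$$

*Step 1: short links between unit queries.* Let $E$ be the symmetric set of short links with $i,j\in U$ and $t_i=t_j=1$. On $E$,

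$$g_{ij}+g_{ji}=\beta(u_i-u_j)\cdot(k_i-k_j)\le\rho_{ij}.$$

By (14),

$$F_{ij}\omega_{ij}+F_{ji}\omega_{ji}\ge(F_{ij}-F_{ji})\log(F_{ij}/F_{ji})\ge0.$$

Thus $E$ contributes a nonnegative amount to (13).

*Step 2: long links and negligible endpoints.* Every link satisfies

$$\omega_{ij}\ge\rho_{ij}-4\Lambda-2(g_{ij}-\Lambda)_+.\tag{16}$$

By (8) and the mass bound $3\gamma$, the sum of $F_{ij}(\omega_{ij})_-$ over links that are long or have a negligible endpoint is $O(\gamma\Lambda)$.

*Step 3: active pairs with an endpoint in $I$.* Diagonal links have $\omega_{jj}=0$. Label each other such pair $\{i,j\}$ so that $t_j\le t_i$, and assign it to $j\in I$. We have

$$g_{ij}+g_{ji}=t_i\beta(u_i-u_j)\cdot(k_i-k_j)-(t_i/t_j-1)\,g_{ji}.$$

If $g_{ji}\ge0$, this is at most $\rho_{ij}$. The first form of (14) then gives

$$F_{ij}(\omega_{ij})_-+F_{ji}(\omega_{ji})_-\le F_{ji}+F_{ij}.$$

If $g_{ji}<0$, put

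$$\zeta_i=p_{ii}e^{-\rho_{ij}+g_{ji}},\qquad\sigma_i=\mu_jt_j\zeta_i/11.$$

By Lemma 3, the $\sigma_i$ for these pairs sum to at most $\mu_j$. Moreover $\mu_i\le e^\ell\mu_j/t_j$, so $\mu_i\zeta_i\le e^{L_j}\sigma_i$. Using $\mu_jp_{jj}=F_{ji}e^{g_{ji}}$ in the second form of (14), we get

$$-\omega_{ji}=\log\frac{\mu_i\zeta_i}{F_{ji}},\qquad-\omega_{ij}=\log\frac{\mu_i\zeta_i}{F_{ij}}+\log\frac{F_{ji}}{F_{ij}}.$$

Therefore

$$F_{ij}(\omega_{ij})_-+F_{ji}(\omega_{ji})_-\le L_j(F_{ij}+F_{ji})+2\sigma_i+F_{ji}.$$

In total, the pairs assigned to $j$ contribute at most $(L_j+1)(\mu_j+\nu_j)+2\mu_j$ to the negative part.

Steps 2 and 3 cover every link outside $E$. Combining them with Step 1, (13) and (15) yields

$$\Omega:=\sum_{(i,j)\notin E}F_{ij}(\omega_{ij})_+\lesssim\ell S+\gamma\Lambda.\tag{17}$$

On long links, (16) gives $\rho_{ij}/2\le\omega_{ij}+2(g_{ij}-\Lambda)_+$. Together with (8) and (17), this proves the first estimate in (12).

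*Step 4: links leaving $I$.* Fix $j\in I$, and write $\mathbb E$ for the average over $i\sim p_{j\cdot}$. Put $z_i=-g_{ji}$, so that $\mathbb Ez=0$. Define

$$D_i=\begin{cases}\log(p_{ii}/p_{ji}),&i\text{ active},\\(g_{ji})_++\Lambda,&i\text{ negligible},\end{cases}\qquad Y_i=(\omega_{ji})_++D_i+L_j.$$

Both are nonnegative, by Lemma 1(a). For active $i$, (14) reads

$$\omega_{ji}=\rho_{ji}+z_i-D_i-\log(\mu_i/\mu_j),$$

and $\log(\mu_i/\mu_j)\le L_j$. For negligible $i$, we have $\omega_{ji}=\rho_{ji}+2z_i+\chi_j$. In both cases $\rho_{ji}+z_i\le Y_i$. It follows that

$$\mathbb E\rho\le\mathbb EY,\qquad\mathbb E|z|=2\,\mathbb Ez_+\le2\,\mathbb EY.$$

Let $Z=e^{9d}/t_j$, and for active $i$ let $v_i=p_{ii}e^{-(\rho_{ji}+|z_i|)/6}$. Lemma 3 gives $\sum_iv_i\le Z$. Also $p_{ji}\log(v_i/p_{ji})\le p_{ji}\log Z+v_i/Z$. Hence

$$\mathbb E[D\mathbf 1_{\rm active}]\le\tfrac16\mathbb E(\rho+|z|)+\log Z+1\le\tfrac12\mathbb EY+9d+L_j+1.$$

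Substituting this into the definition of $Y$ gives

$$\mathbb E\rho\le\mathbb EY\le2\big(\mathbb E\omega_++\mathbb E[D\mathbf 1_{\rm negligible}]+9d+2L_j+1\big).$$

Multiply by $\mu_j$ and sum over $j\in I$. The terms $\mu_j\mathbb E\omega_+$ sum to at most $\Omega$, since links leaving $I$ lie outside $E$. The terms with negligible endpoints sum to $O(\gamma\Lambda)$, by (8) and the mass bound. The remaining terms are controlled by $\sum_{j\in I}\mu_j\le S$ and (15). This proves the second estimate. □

### A.3 Directions of small movement

The target rank enters only through the following lemma.

**Lemma 5.** *Let $1\le m\le d/2$ and $R=r^{1/(d-m)}$. There are orthogonal projections $\Pi_j$, $j\in U$, of rank $m$ such that*

$$\sum_{j\in U}\sum_iF_{ij}\,|\Pi_j(u_i-u_j)|\le5d^2R\gamma.$$

*Proof.* Let $\mathcal U=\{u_j:j\in U\}$, a set of at most $r$ points. By the semi-discrete transport theorem (Aurenhammer et al., 1998), there are real numbers $h_u$, $u\in\mathcal U$, such that the convex cells

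$$\mathcal C_u=\{y\in\mathbb B:\ y\cdot u-h_u\ge y\cdot u'-h_{u'}\text{ for all }u'\in\mathcal U\}$$

all have volume $\mathrm{vol}(\mathbb B)/|\mathcal U|$. The function

$$\psi(x)=\max_{y\in\mathbb B}\Big[y\cdot x-\max_{u\in\mathcal U}(y\cdot u-h_u)\Big]$$

is convex and 1-Lipschitz. At $x=u\in\mathcal U$, every $y\in\mathcal C_u$ attains the maximum. Thus $\mathcal C_u\subseteq\partial\psi(u)$.

John's theorem (John, 1948) states that a convex body in $\mathbb R^d$ contains an ellipsoid whose $d$-fold dilation about its center contains the body. For $j\in U$, take such an ellipsoid in $\mathcal C_{u_j}$. Let $y_j$ be its center and $1\ge s_1\ge\dots\ge s_d$ its semi-axes. Then

$$s_m^{d-m}\ge s_1\cdots s_d\ge d^{-d}/r,$$

so $s_m\ge1/(d^2R)$. Let $\Pi_j$ project onto the $m$ longest axes. Every point of the ellipsoid is a subgradient at $u_j$, and therefore

$$\psi(u_i)-\psi(u_j)-y_j\cdot(u_i-u_j)\ge\frac{|\Pi_j(u_i-u_j)|}{d^2R}.\tag{18}$$

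For $j\notin U$, choose any $y_j\in\partial\psi(u_j)$. The left side of (18) is then nonnegative.

Multiply the left side of (18) by $F_{ij}$ and sum over all links. By (3), the result is

$$\sum_j(\mu_j-\nu_j)\big(\psi(u_j)-\psi(0)\big)-\sum_jy_j\cdot\big((\mu_j-\nu_j)u_j-b_jk_j\big).$$

By Lemma 1(c), this is at most $2\gamma+2\gamma+\gamma$. □

### A.4 Proofs of the main results

*Proof of Theorem 2.* (b) Apply (5) with $\Pi_j$ equal to the identity and $J=\{j\in U:t_j=1\}$. By (4), both $K_J$ and $M$ are at most $2\kappa$. Hence $N\le\kappa(T+4/d)$. Now (9) gives $\Lambda\ge\min\{d,1/T\}/10$, and (7) proves the claim.

(a) Take $C_0\ge8$. Then $m\ge8$, and $m\le d/2$ implies $\ell\le d$. The implicit constants below do not depend on $C_0$. Put

$$\theta=d^2R\sqrt{\Lambda/\beta}.$$

We claim that $\theta\gtrsim\Lambda^{-2}$. We may assume $\theta\le1$, in which case $d\gamma\Lambda\le\theta\kappa$.

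Use the projections of Lemma 5. Short links have $|u_i-u_j|\le4\sqrt{\Lambda/\beta}$, so their contribution to $M$ is at most

$$4\sqrt{\beta\Lambda}\cdot5d^2R\gamma=20\theta\kappa.$$

Lemma 4 bounds the contribution of long links, and it also bounds $K_I$. We get

$$M\lesssim\ell S+\theta\kappa,\qquad K_I\lesssim dS+\theta\kappa.$$

Apply (5) with $J=I$. Since $\varepsilon_j\ge1/2$ on $I$ and $m\gamma\le\theta\kappa$,

$$m^2S^2\lesssim(dS+\theta\kappa)(\ell S+\theta\kappa).$$

If $S>\theta\kappa$, this implies $m^2\lesssim d\ell$, which is false once $C_0$ is large enough. Fix such a $C_0$. Then $S\le\theta\kappa$, and so $M\lesssim\ell\theta\kappa$.

Apply (5) again, now with $J=\{j\in U:t_j=1\}$ and $K_J\le2\kappa$. This gives $m^2N^2\lesssim\ell\theta\kappa^2$, so $N\lesssim\kappa\sqrt\theta$. By (9), $\kappa\lesssim\Lambda\kappa\sqrt\theta$. Since $\kappa>0$, the claim follows.

The claim rearranges to

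$$\Lambda^5\gtrsim\frac{\beta}{d^4R^2}=\frac{T_*}{T}.$$

Inserting this into (7) completes the proof. □

*Proof of Corollary 2.* (a) Put $x=(T_*/T)^{1/5}\ge C^{1/5}\log(nd)$. Then $1/T\le x^5d^4n^2$. By Theorem 2(a), the error is at most $9n^3d^4x^5e^{-cx}$. This is at most $n^{-3}$ when $C$ is large.

(b) Suppose first that $1/T\le d^{20}$, and put $x=\min\{d,1/T\}\ge C\log n$. By Theorem 2(b), the error is at most $9nx^{20}e^{-cx}\le n^{-3}$.

Now suppose that $1/T>d^{20}$. For large $C$, the bound $\ell\le\log(2n)$ implies $m\le d/2$. Also $r^{2/(d-m)}\le n^{4/d}\le e^4$. Thus $T_*/T\ge d^{16}/e^4\ge C\log^5(nd)$, and part (a) applies. □

*Proof of Proposition 1.* We may assume $r\ge2$. For each $i\in U$, choose one query with target $i$. Its logit for $i$ exceeds every other logit by at least $\log3$. Its unit direction $u_i$ therefore satisfies $u_i\cdot(k_i-k_j)\ge T$ for all $j\ne i$.

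Choose $s_i\ge1$ so that $v_i=k_i+s_iu_i$ has norm 2. For distinct $i,j\in U$,

$$|v_i-v_j|^2\ge4(k_i-k_j)\cdot(s_iu_i-s_ju_j)\ge8T.$$

The open balls of radius $\delta=\sqrt{T/2}$ around the unit vectors $v_i/2$ are thus disjoint. Comparing volumes gives

$$r\delta^d\le(1+\delta)^d-(1-\delta)^d\le2d\delta(1+\delta)^{d-1},$$

which is the first assertion. The second follows from $(2d)^{2/(d-1)}\le16$ and $T\le1$. □

*Proof of Theorem 1.* (i) If such a configuration exists, Proposition 1 gives $\log r\le d\,(\tfrac12\log(1/T)+2)$. Hence $d\ge(1-o(1))d_*$.

(ii) If $d\ge C\log n$, apply Corollary 2(b). Otherwise, note that $m/d\to0$ uniformly over $d\ge(1+\eta)d_*$, because $d_*/\ell\to\infty$. For large $n$ we therefore have $m\le d/2$ and $d-m\ge(1+\eta/2)d_*$. Since $r=T^{-d_*/2}$,

$$T_*/T\ge(C\log n)^{-4}\,T^{-\eta/(2+\eta)}.$$

This exceeds every fixed power of $\log n$, so Corollary 2(a) applies. □

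*Proof of Corollary 1.* Since $XX^\top=I_n$, the rows of $XW_q$ and $XW_k$ follow the Euclidean gradient flow of the loss. The loss is analytic where all rows are nonzero, and it is invariant under positive rescaling of each row. Row norms are therefore conserved, and each trajectory stays in a compact subset of this domain. Such a trajectory of an analytic gradient flow converges to a critical point (Łojasiewicz, 1984).

We use the following theorem of Lee et al. (2019). For a $C^1$ self-map with everywhere invertible derivative, the points whose iterates converge to a fixed point at which the derivative has an eigenvalue of modulus greater than 1 form a null set. Apply it to the time-one map of the flow. For almost every initialization, the Hessian at the limit is then positive semidefinite. Null sets pull back to null sets under the surjective linear map $W\mapsto XW$.

At such a limit, the normalized rows form a second-order stationary point on a product of unit spheres. Write a normalized query row as $(q_i,\zeta_i)$. The Lagrange conditions give the first equation of (1), together with $\alpha_i\zeta_i=0$. If $\zeta_i\ne0$, then $\alpha_i=0$. If $\zeta_i=0$, the spare coordinate is a tangent direction, and the second-order condition in that direction gives $\alpha_i\ge0$. The same argument applies to the keys.

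Finally, the directions $(x_i,0)$ and $(y_j,0)$ with $x_i\perp q_i$ and $y_j\perp k_j$ are tangent, which gives (2). The limit is therefore stable. □
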